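\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\mbf}{\mathbf}
\newcommand{\eps}{\varepsilon_M}
\newcommand{\nrm}[1]{\|#1\|_2}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{A note on the order of the columns in classical Gram--Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With the standard formula for the diagonal of $R$, classical Gram--Schmidt need not give $R^TR=A^TA+E$ with $E$ small. We ask how far this can be repaired by permuting the columns. Let $A$ be $m\times n$ of rank $n$, with condition number at most $\kappa$, and let the machine unit $\eps$ be small enough in terms of $m$, $n$ and $\kappa$.

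With the usual column pivoting, the relative size of $E$ is at most $\eps\exp(O(\min\{n,\sqrt{n\ln 2\kappa},\kappa^2\}))$ times a polynomial in $m$ and $n$. For large $n$ and $\kappa$, examples in round-to-nearest arithmetic attain this exponent, to within a constant factor if $n\le\kappa^3$ or $n\ge\kappa^5$, and to within a factor $O(\ln^{3/2}\kappa)$ in between. So pivoting gives no bound that is polynomial in $m$, $n$ and $\kappa$. Nevertheless, every such matrix has a column order in which the loss of orthogonality is at most $\eps\kappa^3$ times a polynomial in $m$ and $n$. A simple random rule finds one with high probability.
\end{abstract}

\vspace{3ex}

The rounding errors of the classical Gram--Schmidt (CGS) factorization are studied in \cite{Bjo67,Kie74,Gir05,SBL06,Arn22}, and those of its block versions in \cite{CLRT,CLMO}.

Let $A=(\mbf a_1,\ldots,\mbf a_n)\in\mathbb R^{m\times n}$ have rank $n$, and let $\kappa$ be a number with $\kappa_2(A)=\nrm A\nrm{A^\dagger}\le\kappa$. We write $Q=(\mbf q_1,\ldots,\mbf q_n)$ and $R=(r_{jk})$ for the \emph{computed} factors, and measure their quality by
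\[
E=R^TR-A^TA,\qquad F=I-Q^TQ .
\]
The matrices $A_k$ and $Q_k$ consist of the first $k$ columns of $A$ and $Q$, and $R_k,E_k,F_k$ are leading $k\times k$ blocks. The standard algorithm is the following.

\begin{algorithm}[Standard classical Gram--Schmidt (CGS--S)]\label{alg:S}\mbox{}
\begin{tabbing}
\textbf{for} \= $k=1\colon n$\\
\> $\mbf s_k=Q_{k-1}^T\mbf a_k$;\quad $(r_{1k},\ldots,r_{k-1,k})^T=\mbf s_k$;\\
\> $\mbf v_k=\mbf a_k-Q_{k-1}\mbf s_k$;\\
\> $r_{kk}=\nrm{\mbf v_k}$;\quad $\mbf q_k=\mbf v_k/r_{kk}$;\\
\textbf{end}
\end{tabbing}
\end{algorithm}

Giraud et al.\ \cite{Gir05} stated the bounds
\begin{equation}\label{eq:Gir}
\nrm E\le c(m,n)\,\eps\nrm A^2,\qquad \nrm F\le c(m,n)\,\eps\kappa^2 ,
\end{equation}
where $c(m,n)$ is a polynomial and $c(m,n)\eps\kappa^2<1$. Smoktunowicz, Barlow and Langou \cite{SBL06} proved them for the variant CGS--P, in which $r_{kk}^2=\nrm{\mbf a_k}^2-\nrm{\mbf s_k}^2$, and gave numerical counterexamples for CGS--S. For CGS--S there is Kie{\l}basi\'nski's bound on $\nrm F$, of order $\eps\kappa^{n-1}$ \cite{Kie74}. Its block form is \cite[Theorem 1]{CLMO}.

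The counterexamples of \cite{SBL06} are ``glued'' from ill-conditioned groups of adjacent columns. Their construction depends on the order of the columns, whereas the right-hand sides of \eqref{eq:Gir} do not. This suggests asking whether the order is to blame. Does column pivoting restore \eqref{eq:Gir} for CGS--S? If not, does some other order give a bound with a fixed power of $\kappa$ and a polynomial constant? We show that the answers are no and yes.

The implementation of pivoting in Gram--Schmidt is described in \cite{Ste04}, and its combination with reorthogonalization in \cite{Dax00}. Detherage and Shah \cite{DS25} prove stability for a randomly pivoted orthogonalization, but theirs is an iteration that visits each column many times. We know of no earlier answer to either question for Algorithm~\ref{alg:S}.

The first order we consider is that of Businger and Golub \cite{BG65}.

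\begin{algorithm}[CGS--S with column pivoting]\label{alg:piv}\mbox{}
\begin{tabbing}
\textbf{for} \= $k=1\colon n$\\
\> $\nu_{kj}=\nrm{\mbf a_j-Q_{k-1}(Q_{k-1}^T\mbf a_j)}$,\quad $j=k,\ldots,n$;\\
\> move a column with the largest $\nu_{kj}$ to position $k$;\\
\> complete step $k$ of Algorithm~\ref{alg:S};\\
\textbf{end}
\end{tabbing}
\end{algorithm}

Quantities that have already been computed are reused. We always number the columns in their final order. The output is then that of Algorithm~\ref{alg:S}, with the extra property
\begin{equation}\label{eq:piv}
\nu_{ij}\le\nu_{ii}=r_{ii}\qquad(i<j).
\end{equation}

The second order is chosen before the factorization starts, from the last column to the first. Here $A_S$ denotes the submatrix whose columns are indexed by $S$.

\begin{algorithm}[Random backward ordering]\label{alg:rand}\mbox{}
\begin{tabbing}
$S=\{1,\ldots,n\}$;\\
\textbf{for} \= $k=n\colon -1\colon 1$\\
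\> let $h_j$, $j\in S$, be the diagonal entries of $(A_S^TA_S)^{-1}$;\\
\> draw $i\in S$ with probability $h_i^3/\sum_{j\in S}h_j^3$;\\
\> assign column $i$ to position $k$;\quad $S=S\setminus\{i\}$;\\
\textbf{end}
\end{tabbing}
\end{algorithm}

This is a pivoted Cholesky factorization of $(A^TA)^{-1}$, so it takes $O(mn^2)$ operations. With $h_i$ in place of $h_i^3$ it is the reverse iterative volume sampling of Derezi\'nski and Warmuth \cite{DW18}, in the form that applies to a Gram matrix. Sampling Cholesky pivots by a power of the diagonal appears in \cite{CETW}, and pivoting on the inverse is familiar from rank-revealing factorizations \cite{CI94}. We use the cube because it makes a weighted norm of the error amplification a supermartingale.

We assume that each of the operations $+,-,\times,/,\sqrt{\ }$ has relative error at most $\eps$, and that there is no underflow or overflow. Norms are computed as square roots of sums of squares, and sums may be accumulated in any order. Define
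\[
\gamma=\gamma(m,n)=C_0\,mn^3\eps,\qquad
\phi=\phi(n,\kappa)=\min\Bigl\{n,\ \sqrt{n\ln(8\kappa^2)},\ \kappa^2\Bigr\},
\]
where $C_0$ is the absolute constant fixed in Lemma~\ref{lem:basic}. We have not tried to optimize the polynomial factors.

\begin{thm}\label{thm:upper}
Let $\rho=3\exp(8\phi)$, and assume that $200\,n\gamma\rho\kappa^4\le1$. Then Algorithm~\ref{alg:piv} runs to completion, and
\[
\nrm E\le\gamma\rho\,\nrm A^2,\qquad \nrm F\le 8\gamma\rho\,\kappa^2 .
\]
\end{thm}

Thus, at sufficiently high precision, pivoting gives the powers of $\kappa$ in \eqref{eq:Gir}, but with a growth factor $\rho$ that may be exponential in $n$. The next theorem shows that this factor is needed, in each of its three regimes.

\begin{thm}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\kappa\ge n_0$, and put
\[
\psi=\begin{cases}\phi(n,\kappa)&\text{if } n\le\kappa^3\text{ or }n\ge\kappa^5,\\
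\phi(n,\kappa)/(\ln\kappa)^{3/2}&\text{otherwise.}\end{cases}
\]
Consider binary arithmetic with rounding to nearest and unit roundoff $\eps$. If $\eps$ is small enough in terms of $n$ and $\kappa$, there is an $(n+1)\times n$ floating point matrix $A$ with $\kappa_2(A)\le\kappa$ on which Algorithm~\ref{alg:piv} makes no interchanges and gives
\[
\nrm E\ge c\,\eps\exp(c\psi)\,\nrm A^2,\qquad \nrm F\ge c\,\eps\exp(c\psi).
\]
\end{thm}

For $n=\lceil\kappa^5\rceil$ the amplification is $\exp(c\kappa^2)$, which outgrows every polynomial in $n$ and $\kappa$. The backward ordering avoids such growth on every matrix.

\begin{thm}\label{thm:rand}
Let $0<\delta<1$ and $K=6n^{7/2}\delta^{-1/2}$, and assume that $6\sqrt n\,K^2\gamma\kappa^3\le1$. Order the columns of $A$ by Algorithm~\ref{alg:rand}, with exact probabilities. With probability at least $1-\delta$, the order is such that Algorithm~\ref{alg:S} runs to completion and, whatever its rounding errors,
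\[
\nrm E\le K\gamma\,\kappa\,\nrm A^2,\qquad \nrm F\le 8K\gamma\,\kappa^3 .
\]
In particular, such an order exists.
\end{thm}

The three theorems are proved in the appendix.

\begin{remark}
The proofs share one observation. The bound in \cite{SBL06} for the off-diagonal part of $E$ carries over to CGS--S, so only the diagonal entries $e_1,\ldots,e_n$ of $E$ can be large. Put
\[
Y=(y_{jk})=(\mbf y_1,\ldots,\mbf y_n)=R^{-1}\diag(r_{11},\ldots,r_{nn}).
\]
Normalizing $\mbf q_k$ forces $e_k\approx-\sum_{j<k}y_{jk}^2e_j$. Hence the errors are amplified by the inverse of the \emph{entrywise square} of $Y$, which can be huge even when $Y$ and $Y^{-1}$ are moderate.
\end{remark}

\begin{remark}
The weights in Algorithm~\ref{alg:rand} need little accuracy. If every $h_j$ has relative error at most $\tau=1/(10n)$, the probability of each permutation grows by a factor of at most $((1+\tau)/(1-\tau))^{3n}<2$. Theorem~\ref{thm:rand} then holds with probability at least $1-2\delta$.
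\end{remark}

\begin{remark}
No ordering can lower the exponent $3$ in the assumption and in the bound for $F$ to a number below $2$. Take L\"auchli's matrix with three columns \cite{Lau61,Bjo67}, which is a row of ones above $\xi I$, with $\xi^2$ of order $\eps$ and $f\ell(1+\xi^2)=1$. Its squared condition number is of order $1/\eps$, and $\mbf q_2^T\mbf q_3\approx1/2$ in every column order.
\end{remark}

The matrices of Theorem~\ref{thm:lower} combine three known devices. The first error is produced as in L\"auchli's matrix. Ill-conditioning is hidden from the pivot rule, as in Kahan's matrix \cite{Kah66}. Many ill-conditioned blocks are then glued together, as in \cite{SBL06}.

\begin{example}\label{ex:glued}
The parameters are integers $p\ge4$ and $J\ge1$, and a power of two $\mu\le1/2$. Let $\mbf f_1,\ldots,\mbf f_n$ be the coordinate vectors. Let $B$ be the $n\times n$ identity matrix with its columns $2,3,4$ replaced by
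\[
\mbf f_1+\mu\mbf f_2,\qquad \mbf f_1+\mbf f_2+\mbf f_3,\qquad \mbf f_1+\mbf f_2+\mbf f_4 .
\]
The indices $3,4$ form \emph{layer} $0$. The indices after them are divided into consecutive layers $1,2,\ldots$, and these layers are grouped into $J$ consecutive \emph{blocks}. Any indices left at the end belong to no layer. Block $i$ has
\[
p_i=\min\{p,\ 4+\lfloor i/32\rfloor\}
\]
layers. The sizes $b_1,\ldots,b_q$ of the layers in a block with $q$ layers follow one of two patterns, the same for all blocks:
\[
\text{(I)}\quad b_1=\cdots=b_q=2\cdot3^{q-1};\qquad\qquad
\text{(II)}\quad b_1=\cdots=b_{q-1}=q\,4^q,\quad b_q=4^{q-1}.
\]

Layer $0$ and the last layer of each block are called \emph{joints}. Let $\mbf u_\ell$ be the unit vector supported on layer $\ell$ with equal positive entries. If layer $\ell$ is a joint, let $\mbf w_\ell$ be $\mbf u_\ell$ with alternating signs, so that $\mbf w_\ell^T\mbf u_\ell=0$. Otherwise let $\mbf w_\ell=\mbf u_\ell$. Put
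\[
N=2\sum_{\ell\ge1}\mbf w_{\ell-1}\mbf u_\ell^T,\qquad W=B-N .
\]
Let $D=\diag(d_1,\ldots,d_n)$, where $d_1=1$, $d_2=1/2$, $d_3=\mu/4$ and, for $k\ge4$,
\[
d_k=d_{k-1}\times\begin{cases}\exp(-1/n-2/b)&\text{if $k$ is the first index of a layer of size $b$},\\ \exp(-1/n)&\text{otherwise.}\end{cases}
\]
Finally, let $\xi$ be a power of two with $\eps/8<\xi^2\le\eps/2$. The matrix $A$ consists of a row $(\xi,0,\ldots,0)$, numbered $0$, above the rounded entries of $WD$.

The alternating signs stop the growth of $W^{-1}$ at each joint. They disappear when the entries are squared, so the error passes through the joint and the next block amplifies it again.
\end{example}

The constants in this construction are poor. It shows which bounds can be proved, and is not meant to describe double precision computations of ordinary size.

\section*{Conclusion}
The order of the columns decides whether standard classical Gram--Schmidt has a polynomial error bound. At sufficiently high precision, the worst-case amplification under the usual pivoting is exponential in $\min\{n,\sqrt{n\ln\kappa},\kappa^2\}$ for large $n$ and $\kappa$, apart from polynomial factors and a logarithmic gap in the exponent when $\kappa^3<n<\kappa^5$. A random backward order brings the loss of orthogonality down to a polynomial multiple of $\eps\kappa^3$. We have not determined the best exponent that reordering can achieve, which lies between $2$ and $3$. In practice the Pythagorean diagonal of \cite{SBL06} remains the cheaper remedy.

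\section*{Appendix. Proofs of Theorems \ref{thm:upper}--\ref{thm:rand}}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The first lemma holds in every column order. For $i\le k$, let $\mbf s_{ik}=(r_{1k},\ldots,r_{i-1,k})^T$, and let $\nu_{ik}$ be the computed value of $\nrm{\mbf a_k-Q_{i-1}\mbf s_{ik}}$. Thus $\mbf s_{kk}=\mbf s_k$ and $\nu_{kk}=r_{kk}$.

\begin{lem}\label{lem:basic}
If $C_0$ is a sufficiently large absolute constant and $\gamma\kappa\le1/4$, then Algorithm~\ref{alg:S} runs to completion with $r_{kk}\ge\nrm A/(2\kappa)$. Moreover, for $1\le i\le k\le n$,
\begin{gather}
\nrm{QR-A}\le\gamma\nrm A,\qquad \nrm{\mbf s_k-Q_{k-1}^T\mbf a_k}\le\gamma\nrm{\mbf a_k},\qquad \bigl|1-\nrm{\mbf q_k}^2\bigr|\le\gamma,\label{eq:local}\\
\nrm{E-\diag(e_1,\ldots,e_n)}\le\gamma\nrm A^2,\label{eq:off}\\
\Bigl|\sum_{j\le k}y_{jk}^2e_j\Bigr|\le\gamma\sum_{j\le k}y_{jk}^2\nrm{\mbf a_j}^2,\label{eq:rec}\\
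\bigl|\nu_{ik}^2+\nrm{\mbf s_{ik}}^2-\nrm{\mbf a_k}^2+\mbf s_{ik}^TF_{i-1}\mbf s_{ik}\bigr|\le\gamma\nrm{\mbf a_k}^2.\label{eq:pyth}
\end{gather}
For $i=k$, the last inequality reads
\begin{equation}\label{eq:ek}
|e_k+\mbf s_k^TF_{k-1}\mbf s_k|\le\gamma\nrm{\mbf a_k}^2 .
\end{equation}
\end{lem}

\begin{proof}
In this proof $C$ does not depend on $C_0$. Suppose that $k-1$ steps have been completed. Normalization gives $|1-\nrm{\mbf q_j}^2|\le Cm\eps$, so $\|Q_{k-1}\|_F^2\le2n$ however much orthogonality has been lost. The standard bounds for inner products \cite[Chapter 3]{Hig02} give
\begin{align*}
\mbf s_k&=Q_{k-1}^T\mbf a_k+\delta\mbf s_k, &\nrm{\delta\mbf s_k}&\le Cm\sqrt n\,\eps\nrm{\mbf a_k}, &\nrm{\mbf s_k}&\le C\sqrt n\,\nrm{\mbf a_k},\\
\mbf v_k&=\mbf a_k-Q_{k-1}\mbf s_k+\delta\mbf v_k, &\nrm{\delta\mbf v_k}&\le Cn^2\eps\nrm{\mbf a_k}, &\nrm{\mbf v_k}&\le Cn\nrm{\mbf a_k}.
\end{align*}
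Hence, for each completed step $j$, column $j$ of $\Delta A=QR-A$ satisfies $\nrm{\delta\mbf a_j}\le Cn^2\eps\nrm{\mbf a_j}$, and column $j$ of $R$ has norm at most $Cn\nrm{\mbf a_j}$. Now
\[
\mbf v_k=(A_{k-1}+\Delta A_{k-1},\ \mbf a_k+\delta\mbf v_k)\begin{pmatrix}-R_{k-1}^{-1}\mbf s_k\\1\end{pmatrix},
\]
so $\nrm{\mbf v_k}\ge(1/\kappa-\gamma)\nrm A$. Thus step $k$ is completed with $r_{kk}\ge\nrm A/(2\kappa)$, and \eqref{eq:local} holds.

Let $j<k$, and let $\mbf r$ be column $j$ of $R_{k-1}$. As in \cite{SBL06}, the $(j,k)$ entry of $E$ is
\[
\mbf r^T\mbf s_k-\mbf a_j^T\mbf a_k=\delta\mbf a_j^T\mbf a_k+\mbf r^T\delta\mbf s_k .
\]
Its modulus is at most $Cmn^{3/2}\eps\nrm{\mbf a_j}\nrm{\mbf a_k}$, which gives \eqref{eq:off}.

Next let $\alpha=\sum_j|y_{jk}|\,\nrm{\mbf a_j}$. We have $\nrm{R\mbf y_k}=r_{kk}$ and $(A+\Delta A)\mbf y_k=r_{kk}\mbf q_k$. Therefore
\[
|\mbf y_k^TE\mbf y_k|=\bigl|r_{kk}^2-\nrm{A\mbf y_k}^2\bigr|\le C(m+n^2)\eps\alpha^2 .
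\]
The off-diagonal entries of $E$ contribute at most $Cmn^{3/2}\eps\alpha^2$ to this quadratic form. Since $\alpha^2\le n\sum_jy_{jk}^2\nrm{\mbf a_j}^2$, we obtain \eqref{eq:rec}.

Finally,
\[
\nrm{\mbf a_k-Q_{k-1}\mbf s_k}^2=\nrm{\mbf a_k}^2-\nrm{\mbf s_k}^2-\mbf s_k^TF_{k-1}\mbf s_k+2\mbf s_k^T\delta\mbf s_k .
\]
The left side differs from $\nu_{kk}^2$ by at most $Cmn^2\eps\nrm{\mbf a_k}^2$. This gives \eqref{eq:pyth} for $i=k$. The same calculation with $Q_{i-1}$ and $\mbf s_{ik}$ gives it for $i<k$.
\end{proof}

These inequalities are homogeneous in $A$, so for Theorems~\ref{thm:upper} and \ref{thm:rand} we may take $\nrm A=1$. Put $\eta_0=\gamma$ and
\[
\eta_k=\gamma+\max_{j\le k}|e_j| .
\]
Then $\nrm{E_k}\le\eta_k$ by \eqref{eq:off}. We pass from $E$ to $F$ as in \cite{Gir05,SBL06}, using Weyl's inequality and the identity
\[
F_k=R_k^{-T}(E_k-A_k^T\Delta A_k-\Delta A_k^TA_k-\Delta A_k^T\Delta A_k)R_k^{-1}.
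\]
They show that
\begin{equation}\label{eq:EtoF}
\eta_k\nrm{A_k^\dagger}^2\le\tfrac12\quad\Longrightarrow\quad \nrm{R_k^{-1}}^2\le2\nrm{A_k^\dagger}^2\le2\kappa^2,\qquad \nrm{F_k}\le8\kappa^2\eta_k .
\end{equation}

Pivoting controls the tail sums of the columns of $R$. The next lemma is a discrete Gronwall inequality that needs only such sums.

\begin{lem}\label{lem:gron}
Let $c_{lj},\tau_l\ge0$ satisfy $\sum_{l=i}^{j-1}c_{lj}\le\sum_{l=i}^{j-1}\tau_l$ for all $1\le i<j\le k$.

\noindent{\rm(a)} If $0\le\omega_1\le\omega_2\le\cdots$, then $\sum_{l=i}^{j-1}c_{lj}\omega_l\le\sum_{l=i}^{j-1}\tau_l\omega_l$ for all $i<j\le k$.

\noindent{\rm(b)} If $x_j\le2+\sum_{l<j}c_{lj}x_l$ for all $j\le k$, then $x_k\le2\exp(\sum_{l<k}\tau_l)$.
\end{lem}

\begin{proof}
Part (a) is summation by parts. For (b), let $\omega_j=2\prod_{l<j}(1+\tau_l)$, so that $\omega_j=2+\sum_{l<j}\tau_l\omega_l$. Then (a) gives $x_j\le\omega_j$ by induction on $j$.
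\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:EtoF}, it is enough to prove that $\eta_k\le\gamma\rho$ for all $k$. Assume this for $k-1$. Then $\nrm{R_{k-1}^{-1}}^2\le2\kappa^2$ and $\nrm{F_{k-1}}\le8\kappa^2\gamma\rho\le1/25$. By \eqref{eq:local}, $\nrm{\mbf s_j}^2\le2$ for $j\le k$.

Let $i<j\le k$. Apply \eqref{eq:pyth} to the pairs $(i,j)$ and $(j,j)$, subtract, and use \eqref{eq:piv}. This gives
\[
\sum_{l=i}^{j-1}r_{lj}^2\le\nu_{ij}^2-r_{jj}^2+34\kappa^2\gamma\rho\le r_{ii}^2-r_{jj}^2+\theta,\qquad\theta=\frac1{4n\kappa^2}.
\]
With $\lambda_j=r_{jj}^2+(n-j)\theta$, we obtain
\begin{equation}\label{eq:tail}
\sum_{l=i}^{j-1}r_{lj}^2\le\lambda_i-\lambda_j\qquad(i<j\le k).
\end{equation}
Together with $r_{jj}\ge1/(2\kappa)$, this shows that
\[
2\ge\lambda_1\ge\cdots\ge\lambda_k\ge\frac1{4\kappa^2},\qquad\lambda_j\le2r_{jj}^2 .
\]
Put $g_j=|e_j|/\gamma$. Since $y_{jj}=1$, inequality \eqref{eq:rec} gives
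\begin{equation}\label{eq:g}
g_j\le1+\sum_{l<j}y_{lj}^2(1+g_l).
\end{equation}
We estimate $g_k$ in two ways.

First, entries $i,\ldots,j-1$ of $R\mbf y_j$ vanish, and the inverse of a diagonal block of $R_{k-1}$ is a diagonal block of $R_{k-1}^{-1}$. Hence
\[
\sum_{l=i}^{j-1}y_{lj}^2\le2\kappa^2\sum_{l=i}^{j-1}r_{lj}^2\le2\kappa^2(\lambda_i-\lambda_j).
\]
Lemma~\ref{lem:gron}(b), with $x_j=1+g_j$ and $\tau_l=2\kappa^2(\lambda_l-\lambda_{l+1})$, gives
\begin{equation}\label{eq:first}
1+g_k\le2\exp(4\kappa^2).
\end{equation}

Second, let $V$ be strictly upper triangular with entries $|r_{lj}|/r_{ll}$, and let $M=(I-V)^{-1}$. The Neumann series shows that $|Y|\le M$ entrywise. Let $\mbf1$ be the row of ones. By \eqref{eq:g}, the row vector $\mbf t=(\sqrt{g_j})$ satisfies
\[
\mbf t\le\mbf 1M+\mbf t(M-I).
\]
Define the row vector $\mbf z$ by $\mbf z=\mbf1+2\mbf zV$. It satisfies the same relation with equality, as one sees on multiplying by $I-V$. Since $M-I$ is nonnegative and strictly upper triangular, induction gives $g_j\le z_j^2$.

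For $\alpha>0$ we have $\sum_{l<j}(1+\alpha)^{l-j}\le1/\alpha$. The Cauchy--Schwarz inequality therefore yields
\[
z_j^2\le2+8\Bigl(\sum_{l<j}\frac{|r_{lj}|}{r_{ll}}z_l\Bigr)^2\le2+\frac{16}\alpha\sum_{l<j}\frac{r_{lj}^2}{\lambda_l}(1+\alpha)^{j-l}z_l^2\qquad(j\le k).
\]
By \eqref{eq:tail} and Lemma~\ref{lem:gron}(a) with $\omega_l=1/\lambda_l$,
\[
\sum_{l=i}^{j-1}\frac{r_{lj}^2}{\lambda_l}\le\sum_{l=i}^{j-1}\Bigl(1-\frac{\lambda_{l+1}}{\lambda_l}\Bigr).
\]
Each term on the right is at most $\min\{1,\ln(\lambda_l/\lambda_{l+1})\}$, so their sum over $l<k$ is at most $L=\min\{n,\ln(8\kappa^2)\}$. Apply Lemma~\ref{lem:gron}(b) to $x_j=(1+\alpha)^{-j}z_j^2$, and take $\alpha=4\sqrt{L/n}$. The result is
\begin{equation}\label{eq:second}
g_k\le2\exp(\alpha n+16L/\alpha)=2\exp(8\sqrt{nL}).
\end{equation}
By \eqref{eq:first} and \eqref{eq:second}, $1+g_k\le\rho$, and so $\eta_k\le\gamma\rho$.
\end{proof}

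\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Example~\ref{ex:glued}. All its parameters are held fixed while $\eps\to0$. Constants do not depend on $\mu$ until we fix $\mu$ as an absolute constant.

\emph{The pivot order.} The matrix $WD$ is upper triangular with positive diagonal. In exact arithmetic, the residual of its column $j$ at step $i$ consists of entries $i,\ldots,j$ of that column. We check that, for $j>i$, its norm is strictly less than the $i$th diagonal entry.

Column $2$ has norm less than $1$. Every later column has norm at most $\sqrt3\mu/4<\mu/2$, which settles $i=1,2$. Let $i\ge3$. If $j$ lies in a later layer than $i$, of size $b$, the residual has norm at most $d_j\sqrt{1+4/b}\le d_j\exp(2/b)<d_i$. Otherwise its norm is $d_j<d_i$.

By continuity, Algorithm~\ref{alg:piv} makes no interchanges when $\eps$ is small, and $R\to WD$ as $\eps\to0$. By Theorem~\ref{thm:upper}, $E/\eps$ and $F/\eps$ remain bounded.

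\emph{The inverse of $W$.} We have $B\mbf w_\ell=\mbf w_\ell$ for all $\ell\ge0$, so $W=B(I-N)$. Also $N\mbf w_\ell=0$ if layer $\ell$ is a joint, and $N\mbf w_\ell=2\mbf w_{\ell-1}$ otherwise. Hence $N^{p+1}=0$. Since $\nrm N=2$,
\begin{equation}\label{eq:condW}
\nrm W\le C,\qquad\nrm{W^{-1}}\le C2^p/\mu .
\end{equation}
When discussing one block, we renumber its layers $1,\ldots,q$ and give the number $0$ to the joint before it. For $k$ in layer $l\ge1$, the Neumann series gives
\begin{equation}\label{eq:Winv}
W^{-1}\mbf f_k=\mbf f_k+b_l^{-1/2}\sum_{h=0}^{l-1}2^{\,l-h}\mbf w_h,\qquad\nrm{W^{-1}\mbf f_k}^2\le4^q .
\end{equation}
Moreover $y_{jk}\to(W^{-1})_{jk}\,d_k/d_j$ as $\eps\to0$.

\emph{One block.} Consider block $i$, with $q=p_i$ layers, and let $n_i$ be its last index. The first $n_i$ columns of $A$ vanish outside rows $0,\ldots,n_i$, and operations with zeros are exact. So Lemma~\ref{lem:basic} applies to these columns with $\gamma_i=\gamma(n_i+1,n_i)$ in place of $\gamma$.

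Let $\bar e_l$ be the mean of $e_k/d_k^2$ over layer $l$. In \eqref{eq:rec}, replacing $y_{jk}$ by its limit changes both sides by $o(\eps)$. Divide by $d_k^2$, use \eqref{eq:Winv}, and average over layer $l$. The columns of $W$ have squared norm at most $3$, so for small $\eps$ we get
\[
\bar e_l+\frac{\sigma_l}{b_l}=\beta_l,\qquad\text{where}\quad\sigma_l=\sum_{h=0}^{l-1}4^{\,l-h}\bar e_h,\quad|\beta_l|\le4\cdot4^q\gamma_i .
\]
Here $\sigma_1=4\bar e_0$ and $\sigma_{l+1}=4(\sigma_l+\bar e_l)=4(1-1/b_l)\sigma_l+4\beta_l$. It follows that
\begin{equation}\label{eq:block}
|\bar e_q+G_i\bar e_0|\le\vartheta_i,\qquad G_i=\frac{4^q}{b_q}\prod_{l=1}^{q-1}\Bigl(1-\frac1{b_l}\Bigr),\qquad\vartheta_i=4\cdot16^q\gamma_i .
\end{equation}
The product in $G_i$ is at least $1/2$. With $\Lambda_i=\sum_{l=1}^q4/b_l$, the two patterns give the following bounds.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
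Pattern & $G_i$ at least & $\Lambda_i$ at most & size of block at most\\ \hline
I & $(4/3)^{q-1}$ & $6q\,3^{-q}$ & $q\,3^q$\\ \hline
II & $2$ & $20\cdot4^{-q}$ & $q^24^q$\\ \hline
\end{tabular}
\end{center}
Since $q\ge4$, in both cases $G_i\ge2$, $\Lambda_i\le\frac12\ln2$, and the block has at most $8^q$ indices. Thus $n_i\le4+i\,8^{p_i}$, and
\[
\vartheta_i\le Ci^4\,2^{16p_i}\eps\le Ci^4\,2^{i/2}\eps .
\]
So there is an absolute constant $C_1$ with
\begin{equation}\label{eq:noise}
\sum_{i=1}^J2^{-i}\vartheta_i\le C_1\eps .
\end{equation}
This is the purpose of letting the blocks grow gradually.

\emph{The first error.} Since $f\ell(1+\xi^2)=1$, we have $r_{11}=1$ and $\mbf q_1=\mbf f_1+\xi\mbf f_0$, where $\mbf f_0$ is the coordinate vector of row $0$. Then $r_{12}=1/2$ and $\mbf v_2=(\mu\mbf f_2-\xi\mbf f_0)/2$ are computed exactly. Hence
\[
\mbf q_1^T\mbf q_2=-\xi^2/\mu+o(\eps).
\]
Apply Lemma~\ref{lem:basic} to the leading $5\times4$ part of $A$. The diagonal entries of $F_3$ have modulus at most $C\eps$, while $\mbf s_3/d_3\to(1,1)^T$ and $\mbf s_4/d_4\to(1,1,0)^T$. Since $F_3/\eps$ is bounded, \eqref{eq:ek} gives, for small $\eps$,
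\[
\bigl|e_k/d_k^2+2\xi^2/\mu\bigr|\le C_2\eps\qquad(k=3,4),
\]
with an absolute constant $C_2$. Now fix $\mu$ so that $1/(4\mu)\ge2C_1+C_2+1$. Then the mean of $e_3/d_3^2$ and $e_4/d_4^2$ has modulus at least $(2C_1+1)\eps$.

\emph{All the blocks.} Let $\Gamma=\prod_iG_i$ and $\Lambda=\sum_i\Lambda_i$. Iterating \eqref{eq:block} and using \eqref{eq:noise}, we find an index $k$ in the last joint with
\[
|e_k|/d_k^2\ge(C_1+1)\Gamma\eps .
\]
For small $\eps$ we have $\nrm{\mbf s_k}\le d_k$ and $\gamma_J\nrm{\mbf a_k}^2\le\vartheta_Jd_k^2\le C_1\Gamma\eps d_k^2$. So \eqref{eq:ek} gives $\nrm F\ge\Gamma\eps$. Also $d_k\ge d_n\ge(\mu/12)\exp(-\Lambda/2)$ and $\exp(\Lambda)\le\sqrt\Gamma$. With \eqref{eq:condW} we conclude that
\begin{equation}\label{eq:summary}
\nrm F\ge\Gamma\eps,\qquad\nrm E\ge c\sqrt\Gamma\,\eps\nrm A^2,\qquad\kappa_2(A)\le C2^p\exp(\Lambda/2).
\end{equation}

\emph{The parameters.} It remains to make $\ln\Gamma\ge c\psi$ while using at most $n$ indices and keeping $\kappa_2(A)\le\kappa$. There are at most $32$ blocks with any given number $q<p$ of layers. Together, all such blocks contribute at most $C$ to $\Lambda$.

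If $n\le\kappa^3$, use pattern I. Put $L=10^{-4}\min\{n,\ln\kappa\}$, and define $p$ and $J$ by
\[
3^p\le\sqrt{n/L}<3^{p+1},\qquad J=\lfloor n/(2p\,3^p)\rfloor .
\]
Then $p\ge4$ and $3^p\le100\sqrt n$. For large $n_0$ we have $J\ge64p$, and at most $4+n/2\le n$ indices are used. Further, $\Lambda\le C+6Jp\,3^{-p}\le C+27L$ and $2^p\le(100\kappa^{3/2})^{0.631}$. So \eqref{eq:summary} gives $\kappa_2(A)\le C\kappa^{0.96}\le\kappa$. At least half of the blocks have $p$ layers, and therefore
\[
\ln\Gamma\ge cJp\ge c\sqrt{nL}\ge c\phi .
\]

If $n>\kappa^3$, use pattern II with $J=4^p$. At most $4+p^216^p$ indices are used. Also $\Lambda\le C$, so $\kappa_2(A)\le C2^p$. Take the largest $p$ with $4+p^216^p\le n$ and $C2^p\le\kappa$; for large $n_0$ it is at least $4$. Then
\[
\ln\Gamma\ge4^p\ln2\ge c\min\{\kappa^2,\ \sqrt n/\ln n\}.
\]
This is at least $c\kappa^2\ge c\phi$ if $n\ge\kappa^5$, and at least $c\phi/(\ln\kappa)^{3/2}$ if $n<\kappa^5$.
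\end{proof}

For Theorem~\ref{thm:rand} we need a lemma about exact arithmetic. Number the columns in the order produced by Algorithm~\ref{alg:rand}. Let $X=(x_{jk})=(\mbf x_1,\ldots,\mbf x_n)$ be the inverse of the exact triangular factor, and put
\[
P=(x_{jk}^2),\qquad P^{-1}=(u_{kl}),\qquad T_k=\|X_k\|_F^2=\|A_k^\dagger\|_F^2 .
\]
Here $X_k$, and below $P_k$, are leading $k\times k$ blocks.

\begin{lem}\label{lem:mart}
With probability at least $1-\delta$,
\begin{equation}\label{eq:u}
|u_{kl}|\le n^2\delta^{-1/2}\,T_l^{1/2}\,T_k^{-3/2}\qquad\text{for all }1\le k\le l\le n .
\end{equation}
\end{lem}

\begin{proof}
Let $S_k$ be the set $S$ just before position $k$ is filled. Write $H=(h_{ij})=(A_{S_k}^TA_{S_k})^{-1}$, indexed by the original column labels, and put
\[
h_j=h_{jj},\qquad Z_k=\sum_{j\in S_k}h_j^3,\qquad\pi_j=\frac{h_j^3}{Z_k},\qquad t_{ij}=\frac{h_{ij}^2}{h_ih_j}.
\]
Then $\sum_jh_j=T_k$ and $0\le t_{ij}\le1$. By the Schur product theorem, $(t_{ij})$ is positive semidefinite. In the final order $H=X_kX_k^T$. So if $i$ is drawn, column $k$ of $P$ has the entries $t_{ij}h_j$, and each remaining $h_j$ is replaced by $(1-t_{ij})h_j$.

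Fix $l$, condition on the draws that determine $S_l$, and fix a vector $\mbf w$ indexed by $S_l$. Solve $P_l\mbf u=\mbf w$ by back substitution. This finds $u_l,u_{l-1},\ldots$ in the same order as the remaining draws are made. Let $w_j$, $j\in S_k$, denote the current right-hand side, and put
\[
z_j=w_j/h_j,\qquad\Phi_k=\sum_{j\in S_k}h_jw_j^2=Z_k\sum_{j\in S_k}\pi_jz_j^2 .
\]
If $i$ is drawn, then $u_k=z_i$ and $w_j$ becomes $h_j(z_j-t_{ij}z_i)$. Given all earlier draws, we therefore have
\begin{equation}\label{eq:cond}
\mathbb E\,Z_ku_k^2=\Phi_k,\qquad
\mathbb E\,\Phi_{k-1}=Z_k\sum_{i,j\in S_k}\pi_i\pi_j(1-t_{ij})(z_j-t_{ij}z_i)^2 .
\end{equation}
The terms with $j=i$ vanish because $t_{ii}=1$.

For $0\le t\le1$ and $|\tau|\le\sigma$,
\[
(1-t)\bigl[(1+t^2)\sigma-2t\tau\bigr]\le\sigma-t\tau .
\]
Indeed, both sides are affine in $\tau$. At $\tau=\sigma$ the inequality follows from $(1-t)^3\le1-t$, and at $\tau=-\sigma$ from $(1-t)(1+t)^2\le1+t$. Symmetrize the double sum in \eqref{eq:cond}, and apply this inequality with $\sigma=(z_i^2+z_j^2)/2$ and $\tau=z_iz_j$. We get
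\[
\mathbb E\,\Phi_{k-1}\le\Phi_k-Z_k\sum_{i,j\in S_k}t_{ij}(\pi_iz_i)(\pi_jz_j)\le\Phi_k .
\]
Consequently $\mathbb E(Z_ku_k^2\mid S_l)\le\Phi_l$ for every $k\le l$.

Now let $\mbf w$ run through the $l$ coordinate vectors. The solutions $\mbf u$ run through the columns of $P_l^{-1}$, which is the leading block of $P^{-1}$, and the values of $\Phi_l$ add up to $T_l$. Hence $\mathbb E(Z_ku_{kl}^2/T_l)\le1$. By Markov's inequality, with probability at least $1-\delta$ we have $Z_ku_{kl}^2/T_l\le n^2/\delta$ for all $k\le l$. H\"older's inequality gives $Z_k\ge T_k^3/n^2$, and \eqref{eq:u} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Fix an order that satisfies \eqref{eq:u}. With $\nrm A=1$ we have $1\le T_1\le\cdots\le T_n\le n\kappa^2$. Put $K_0=K/\sqrt n=6n^3\delta^{-1/2}$. The hypothesis implies that
\begin{equation}\label{eq:small}
6K_0^2\gamma\,T_n^{3/2}\le1 .
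\end{equation}
We prove by induction on $l$ that $\eta_l\le K_0\gamma\,T_l^{1/2}$. The case $l=n$, together with \eqref{eq:EtoF}, gives the theorem.

Let $k\le l$. By the induction hypothesis and $\eta_0=\gamma$, we have $\eta_{k-1}\le K_0\gamma T_k^{1/2}$. So \eqref{eq:small} gives
\begin{equation}\label{eq:ind}
T_k\eta_{k-1}\le\tfrac12,\qquad 6T_k\eta_{k-1}^2\le\gamma\,T_k^{1/2}.
\end{equation}
Let $\hat{\mbf y}=\mbf x_k/x_{kk}$ be the exact counterpart of $\mbf y_k$, and regard both as vectors in $\mathbb R^k$ with last entry $1$. The first $k-1$ entries of $A_k^TA_k\hat{\mbf y}$ and of $R_k^TR_k\mbf y_k$ vanish. Hence
\[
R_{k-1}^TR_{k-1}(\mbf y_k-\hat{\mbf y})_{1:k-1}=-(E_k\hat{\mbf y})_{1:k-1}.
\]
By \eqref{eq:off}, the matrix formed by the first $k-1$ rows of $E_k$ has norm at most $\eta_{k-1}$. So \eqref{eq:EtoF} and \eqref{eq:ind} give
\[
\nrm{\mbf y_k-\hat{\mbf y}}\le2T_k\eta_{k-1}\nrm{\hat{\mbf y}}\le\nrm{\hat{\mbf y}} .
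\]
Using \eqref{eq:rec}, and the fact that the last entries agree, we obtain
\[
\Bigl|\sum_{j\le k}\hat y_j^2e_j\Bigr|\le\gamma\nrm{\mbf y_k}^2+\eta_{k-1}\nrm{\mbf y_k-\hat{\mbf y}}\,\nrm{\mbf y_k+\hat{\mbf y}}\le(4\gamma+6T_k\eta_{k-1}^2)\nrm{\hat{\mbf y}}^2 .
\]
Multiply by $x_{kk}^2$, and use $\nrm{\mbf x_k}^2\le T_k$ and \eqref{eq:ind}. The numbers $\beta_k=\sum_{j\le k}x_{jk}^2e_j$ then satisfy
\[
|\beta_k|\le5\gamma\,T_k^{3/2}\qquad(k\le l).
\]
Since $(\beta_1,\ldots,\beta_l)=(e_1,\ldots,e_l)P_l$, inequality \eqref{eq:u} yields
\[
|e_l|=\Bigl|\sum_{k\le l}\beta_ku_{kl}\Bigr|\le5n^3\delta^{-1/2}\gamma\,T_l^{1/2}.
\]
Thus $\eta_l\le K_0\gamma\,T_l^{1/2}$, which completes the induction.
\end{proof}

\end{document}
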